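# Block Power Iteration Is Near-Optimal for Memory-Restricted Streaming PCA and Can Beat Oja's Algorithm Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the two classical ways of estimating a $k$-dimensional principal subspace from a stream in $\mathcal O(kd)$ memory: Oja's stochastic gradient algorithm and the block power method. Current theory favours the first. We prove that the block power method, with suitable block sizes, attains the minimax rate for bounded data up to a logarithm. For Gaussian data it matches the optimal error of every individual spectrum up to logarithms, after a burn-in that does not grow with $\lambda_1/\lambda_k$. For $k=1$, no learning-rate schedule beats it by more than logarithmic factors on any Gaussian instance. For $k\ge2$, Oja's algorithm can be arbitrarily worse, even with learning rates chosen in hindsight. On the spectrum $\lambda_j=2^{-j}$ it needs $\Omega(2^k)$ samples, while the block power method needs $\tilde{\mathcal O}(k)$.

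## 1 Introduction

Principal component analysis (PCA) asks for the span of the $k$ leading eigenvectors of a $d\times d$ covariance matrix. When the data arrive as a stream and $d$ is large, one wants an algorithm that stores only $\mathcal O(kd)$ numbers. We judge its output by the spectral error, the squared sine of the largest principal angle to the true subspace. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues and $\Delta=\lambda_k-\lambda_{k+1}$ for the gap.

Two classical families meet this memory budget. Stochastic gradient descent (SGD) updates the estimate after each sample (Oja and Karhunen, 1985). Block power methods multiply it by the sample covariance of one block at a time (Mitliagkas et al., 2013; Hardt and Price, 2014). Li, Lin and Lu (2016) asked which family should be preferred. They analysed one member of each, SPCA and DBPCA, proved sample bounds with a factor $\Delta^{-3}$ for both, and found DBPCA better in most experiments.

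Later theory has favoured SGD. Jain et al. (2016) reached the optimal dependence $\Delta^{-2}$ for $k=1$. Allen-Zhu and Li (2017), Huang et al. (2021) and Liang (2021) treated general $k$. Recently, Xu and Li (2026) gave sharp spectral-error bounds for sub-Gaussian data, and Pham et al. (2026) showed that averaged iterates match the batch Frobenius rate to first order. These guarantees require sample sizes that grow with $\lambda_1/\Delta$.

Bounds for the block family have remained cubic in the inverse gap (see also Balcan et al., 2016), because the sampling error of each block is treated as adversarial. The closest exception we know is due to De Sa et al. (2017). Their mini-batch method with momentum achieves $\Delta^{-2}$ for $k=1$, from a warm start and with an extra factor $\sqrt d$.

We show that this ranking should be reversed. In Section 3 we prove lower bounds for SGD that hold for all learning rates. In Section 4 we prove near-optimal upper bounds for DBPCA from a random start, at every rank, changing nothing but its block sizes. Section 5 combines the two.

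## 2 Preliminaries

The letters $C,c$ denote positive absolute constants whose values may change, and $\tilde{\mathcal O}$ hides logarithmic factors. We write $\|\cdot\|$ for the Euclidean and spectral norms. Throughout, $1\le k<d$ and $0<\delta\le1/2$.

The samples $x_t\in\mathbb R^d$ are i.i.d., with $\mathbb E\,xx^\top=A$ and $\Delta>0$. Each theorem uses one of two assumptions.

**Assumption 1.** $x\sim\mathcal N(0,A)$ with $A\succ0$.

**Assumption 2.** $\|x\|\le1$ almost surely.

Let $U$ hold the top $k$ eigenvectors. The error of an orthonormal $d\times k$ matrix $Q$ is $\Phi=\sin^2(U,Q)=\|UU^\top-QQ^\top\|^2$, and $\Phi_n$ is the error after $n$ samples. Both algorithms start from a standard Gaussian $d\times k$ matrix $G$ and commute with rotations. We therefore analyse them with $A=\mathrm{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the top $k$ eigenvalues. If $Q$ spans the graph $\binom IT$, then $\tan(U,Q)=\|T\|$. We put $H(T)=\begin{pmatrix}I&0\\T&I\end{pmatrix}$.

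For $i\le k<j$ let $r_{ij}=\lambda_j/\lambda_i$. Set
$$r=r_{k,k+1},\qquad g=1-r,\qquad\rho=\max(r,1/4).$$
Let $\Gamma$ be the set of such pairs with $i=k$ or $j=k+1$, and define
$$V=\sum_\Gamma\frac{r_{ij}}{(1-r_{ij})^2},\qquad B_*=\sum_\Gamma\frac{r_{ij}^2}{1-r_{ij}^2},\qquad N(\varepsilon)=\frac{k+B_*}{g}+\frac V\varepsilon.$$
The terms of $V$ are the asymptotic variances of batch PCA (Anderson, 1963). None of these quantities increases with $\lambda_1,\dots,\lambda_{k-1}$. Note that $1/g\le2(1+B_*)$.

We use the following known facts.

**Lemma 1.**

(a) (Davidson and Szarek, 2001.) For $p\ge q$, all singular values of a standard Gaussian $p\times q$ matrix are within $\sqrt q+u$ of $\sqrt p$, with probability at least $1-2e^{-u^2/2}$.

(b) (Sankar et al., 2006.) If $G_1$ is standard Gaussian of size $k\times k$ and $M$ is fixed, then $\|(G_1+M)^{-1}\|\le C\sqrt k/\delta$ with probability at least $1-\delta$.

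(c) (Tropp, 2011.) Consider martingale differences of size at most $d\times d$ and norm at most $R$, whose left and right predictable variations have norm at most $\sigma^2$. With probability at least $1-\delta$, their sum has norm at most $C\sigma\sqrt{\log(d/\delta)}+CR\log(d/\delta)$.

(d) Suppose $M$ has size at most $d\times d$ and $\mathbb Ee^{\langle\Theta,M\rangle}\le\exp(\sum v_{ij}\Theta_{ij}^2)$ for all $\Theta$. With probability at least $1-\delta$,
$$\|M\|^2\le C\Big(\max_i\sum_jv_{ij}+\max_j\sum_iv_{ij}+\max_{i,j}v_{ij}\log\frac d\delta\Big).$$

Part (d) is the Gaussian bound of Bandeira and van Handel (2016, Theorem 3.1) combined with Talagrand's comparison inequality (Vershynin, 2018, Sections 8.5–8.6).

Our benchmark is the following bound, which allows unlimited memory. We prove it in Appendix A. Wahl (2022) gives related bounds in the Frobenius norm.

**Lemma 2.** Under Assumption 1, let $\varepsilon\le c$. Suppose an estimator uses $n$ samples and has $\Phi\le\varepsilon$ with probability at least $3/4$, for every $A$ with a given spectrum. Then $n\ge cV/(\varepsilon\log d)$ and $n\ge\min(k,d-k)$.

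## 3 Stochastic Gradient Descent

Below, QR returns an orthonormal basis of the column space.

> **Algorithm 1 (SPCA).** Set $Q_0=\mathrm{QR}(G)$. On receiving $x_t$, set $Q_t=\mathrm{QR}\big((I+\gamma_tx_tx_t^\top)Q_{t-1}\big)$.

Our first result shows that large leading eigenvalues stall this algorithm.

**Theorem 1.** Under Assumption 1, let $2\le k\le d/3$ and $\tau=\lambda_k+\dots+\lambda_d$. With probability at least $0.9$, simultaneously for all learning rates $\gamma_t\ge0$, SPCA has $\Phi_n\ge c$ whenever
$$n\le c\max\Big\{\sqrt{\lambda_1/\tau},\ \max_{i<k}\,(i-2)\lambda_i/\tau\Big\}.$$

The rates may thus depend on the entire stream and on $A$.

For $k=1$ we obtain a bound on every spectrum. It covers the more general update
$$Q_t=\mathrm{QR}\Big(\big(I+\gamma_t\textstyle\sum_{x\in I_t}xx^\top\big)Q_{t-1}\Big),\tag{1}$$
where the $I_t$ are consecutive blocks and $\gamma_t\in[0,\infty]$. Blocks of size one give SPCA. The value $\gamma_t=\infty$ means that the identity is dropped, which gives the block power method.

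**Theorem 2.** Under Assumption 1, let $k=1$ and $\varepsilon\le c$. Run (1) from the random start, with any deterministic block sizes and rates. If it uses $n$ samples and has $\Phi\le\varepsilon$ with probability at least $1-c$, then
$$n\ge cN(\varepsilon)/\log^2(d/g).$$

Earlier lower bounds for Oja's algorithm, such as those of Xu and Li (2026) and Dey (2026), concern specific forms of the learning rate.

### 3.1 Proof of Theorem 1

In this proof only, split each sample as $x=(x',x'')$ after the first $k-1$ coordinates. The following deterministic lemma, proved in Appendix B, says that SPCA hardly acts on the second part when the first part dominates.

**Lemma 3.** Suppose $a=\sum_{t\le n}\|x_t''\|^2/\|x_t'\|^2\le1/100$. For all $\gamma_t\ge0$,
$$(I+\gamma_nx_nx_n^\top)\cdots(I+\gamma_1x_1x_1^\top)=H(T)\begin{pmatrix}R&M\\0&D\end{pmatrix}$$
for some matrices with $\|D-I\|\le e^{9a}-1$.

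Split the rows of $G$ into $G',G''$ in the same way. The matrix $RG'+MG''$ has $k-1$ rows and $k$ columns, so it annihilates a unit vector $v$. Hence $(0,DG''v)$ lies in the span of $Q_n$.

The last $d-k\ge2k$ rows of $G$ have smallest singular value at least $c_0\|G''\|$ with probability at least $0.95$, for an absolute $c_0>0$. For large $d$ this follows from Lemma 1(a), and for bounded $d$ from almost sure full rank. If also $\|D-I\|\le c_0/2$, the angle between $(0,DG''v)$ and $U$ has sine at least $c_0/4$.

It remains to make $a$ a small constant. Given the $x_t'$, its mean is $\tau\sum_t\|x'_t\|^{-2}$. For $3\le i<k$, comparison with $\lambda_i\chi_i^2$ gives $\mathbb E\|x'\|^{-2}\le1/((i-2)\lambda_i)$. Also $\|x_t'\|^2\ge\lambda_1z_t^2$ for independent standard normals $z_t$, and $\sum_{t\le n}z_t^{-2}$ has the law of $n^2z_1^{-2}$. By Markov's inequality, $a$ is small enough with probability at least $0.95$ in either range of $n$. ∎

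### 3.2 Proof of Theorem 2

Scale so that $\lambda_1=1$, and let
$$m(h)=\sum_{j\ge2:\ 1-\lambda_j\le h}\lambda_j^2.$$
Separating the top two eigenvectors requires effective step sizes that sum to about $1/g$. Taking these steps too quickly amplifies noise in the directions counted by $m(h)$, and that noise erases the separation. Appendix C makes this precise.

**Lemma 4.** Let $h_0=Cg\log d$ and $h_0\le h\le1$. If $1\le n\le m(h)/(96gh)$, then (1) ends with $\Phi\ge c$ with probability at least $c$.

A successful schedule therefore has $m(h)/h\le96gn$ for every such $h$. Group the indices with $1-\lambda_j>h_0$ into dyadic classes $h/2<1-\lambda_j\le h$. Each class contributes at most $2m(h)/h$ to $B_*$, and the remaining indices contribute at most $h_0V$. Thus
$$B_*/g\le Cn\log(2/g)+CV\log d.$$
The algorithm commutes with rotations, so Lemma 2 gives $n\ge1$ and $V/\varepsilon\le Cn\log d$. Since $1/g\le1+V$, the theorem follows. ∎

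## 4 Block-Wise Power Method

> **Algorithm 2 (DBPCA).** Set $Q_0=\mathrm{QR}(G)$. For each block $I_t$ of $B_t$ samples, set $Q_t=\mathrm{QR}\big(\sum_{x\in I_t}x\,(x^\top Q_{t-1})\big)$.

The sum is accumulated one sample at a time, in $\mathcal O(kd)$ memory. For Gaussian data we divide $n$ samples into $L$ blocks harmonically:
$$B_t=\Big\lfloor\frac n{\omega\,(L+1-t)}\Big\rfloor,\qquad\omega=\sum_{s=1}^L\frac1s.\tag{2}$$

**Theorem 3.** Under Assumption 1, let $\ell=\log(dn/\delta)$ and suppose
$$\frac{C\ell}g\le L\le\frac n{C\ell^2(k+B_*)}.$$
With probability at least $1-\delta$, DBPCA with blocks (2) satisfies
$$\Phi_n\le\frac{C\omega}n\Big(V+\frac{\ell r}{g^2}\Big)\le\frac{C\ell^2V}n.$$
In particular, $\tilde{\mathcal O}(N(\varepsilon))$ samples suffice for error $\varepsilon$.

The only tuning parameter is $L$. The choice $L=\lceil\sqrt n\rceil$ is admissible for all large $n$ and uses no knowledge of the spectrum. Restarting with doubled $n$, and reporting the last completed run, removes the need to know $n$.

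For bounded data we keep the growth ratio $\rho^{-1/2}$ of Li, Lin and Lu, preceded by a phase of equal blocks. Let $\ell_0=\log(d/(g\delta))$. For large constants, with $C_1$ chosen before $C_2$, put
$$t_0=\lceil C_1\ell_0/g\rceil,\qquad B_0=C_2\ell_0/\Delta,\qquad B_t=\lceil B_0\,\rho^{-\max(t-t_0,0)/2}\rceil.\tag{3}$$

**Theorem 4.** Under Assumption 2, with probability at least $1-\delta$, DBPCA with blocks (3) satisfies
$$\Phi_n\le\frac{C\lambda_k}{\Delta^2n}\log\frac{d\log n}{g\delta}\qquad\text{for all }n\ge4t_0B_0.$$

The threshold is $4t_0B_0=\mathcal O(\lambda_k\ell_0^2/\Delta^2)$. The rate is minimax optimal up to the logarithm, because Allen-Zhu and Li (2017) prove a lower bound $\Omega(k\lambda_k/(\Delta^2n))$ on the sum of the $k$ squared sines. Table 1 compares the bounds.

| Family | Source | Samples for $\Phi\le\varepsilon$ |
|---|---|---|
| SGD | Li, Lin and Lu (2016) | $k/(\Delta^3\varepsilon)$ |
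| SGD | Allen-Zhu and Li (2017) | $(\lambda_1+\dots+\lambda_k)/(\Delta^2\varepsilon)$ |
| Block | Li, Lin and Lu (2016) | $\lambda_k/(\Delta^3\varepsilon)$ |
| Block | Theorem 4 | $\lambda_k/(\Delta^2\varepsilon)$ |

*Table 1: Leading terms under Assumption 2, without logarithms or burn-in.*

### 4.1 Proof of Theorem 3

Like Jain et al. (2016), we view the whole run as one random matrix applied to $G$. Like Liang (2021) and Xu and Li (2026), we track a tangent matrix. Ours belongs to an imaginary run started at $U$, and the actual run is then compared with it.

Fix a positive diagonal matrix $\Omega=\mathrm{diag}(\Omega_1,\Omega_2)$. Write $\sum_{x\in I_t}xx^\top$ as a positive multiple of $\Omega^{1/2}W_t\Omega^{1/2}$. Starting from $S_0=0$, form the block LU factorizations
$$W_tH(S_{t-1})=H(\tilde S_t)\begin{pmatrix}X_t^{-1}&*\\0&Y_t\end{pmatrix},\qquad S_t=\Omega_2\tilde S_t\Omega_1^{-1}.\tag{4}$$
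Let $\mathbf X_t=X_1\Omega_1^{-1}X_2\cdots\Omega_1^{-1}X_t$ and $\mathbf Y_t=Y_t\Omega_2Y_{t-1}\cdots\Omega_2Y_1$. The comparison is proved in Appendix D.

**Lemma 5.** Fix data for which (4) exists up to time $t$. With probability at least $1-\delta$ over $G$,
$$\tan(U,Q_t)\le\|\Omega_2^{1/2}\tilde S_t\Omega_1^{-1/2}\|+\frac{Cd}{\delta^2}\|\Omega_2\|\,\|\Omega_1^{-1}\|\,\|\mathbf X_t\|\,\|\mathbf Y_t\|.$$

Now scale so that $\lambda_k=1$ and take $\Omega=A$. We may take $(B_t-k)W_t$ to be standard Wishart with $B_t$ degrees of freedom. The next lemma, proved in Appendix E, is the key step. One block has noise of order $B^{-1/2}$ per entry, but its bias is only of order $B^{-1}$, with no factor of $k$ or $d$.

**Lemma 6.** Let $\|S\|\le1$ and $B\ge Ck$, and let $(B-k)W$ be standard Wishart with $B$ degrees of freedom. There are functions $Z',Z'',X,Y$ of $(S,W)$ with the following properties.

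(a) With probability at least $1-Ce^{-cB}$, the factorization (4) of $WH(S)$ holds with these $X,Y$ and with $\tilde S=S+Z'+Z''$.

(b) $\|Z''\|\le C/B$, and $\mathbb Ee^{\langle\Theta,Z'\rangle}\le e^{C\|\Theta\|_F^2/B}$ for all $\Theta$.

(c) For $P\in\{X,Y\}$ and unit vectors $u,v$, we have $\mathbb E(u^\top Pv)^2\le(u^\top v)^2+C/B$.

Property (c) controls long products, as shown in Appendix F.

**Lemma 7.** Let $P_t$ be adapted square matrices of size at most $d$, with $\mathbb E[(u^\top P_tv)^2\mid\text{past}]\le(u^\top v)^2+\sigma$ for all unit $u,v$. Let $D$ be diagonal with entries in $[0,1)$, and put $w_j=D_j^2/(1-D_j^2)$. If $\sigma(1+\sum_jw_j)\le1$, then
$$\mathbb E\|P_tDP_{t-1}\cdots DP_1\|_F^2\le2d^2/(1-\|D\|^2).$$

At time $t$, apply Lemma 6 with $S=S_{t-1}$ if $\|S_{t-1}\|\le1$, and with $S=0$ otherwise. In both cases define $\tilde S_t=S_{t-1}+Z_t'+Z_t''$ and $S_t=\Lambda_2\tilde S_t\Lambda_1^{-1}$. This process agrees with (4) if all the events in (a) occur and all $\|S_t\|\le1$.

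Since $\omega\le\ell$, we have $B_t\ge B_1\ge C\ell(k+B_*)$, where $C$ may be taken large. So the events in (a) all occur with probability at least $1-\delta/5$. We give failure probability $\delta/5$ to each of the three estimates below and to Lemma 5.

Unrolling the recursion gives, for $p\in\{\frac12,1\}$,
$$\Lambda_2^p\tilde S_t\Lambda_1^{-p}=\sum_{s=0}^{t-1}\Lambda_2^{s+p}(Z'_{t-s}+Z''_{t-s})\Lambda_1^{-s-p}.$$
By (b) and successive conditioning, the $Z'$ part satisfies the hypothesis of Lemma 1(d), with parameter
$$v_{ij}=C\sum_sr_{ij}^{2s+2p}/B_{t-s}$$
for the pair $(i,j)$. This increases with $r_{ij}$, so the largest row and column sums lie along $\Gamma$. The $Z''$ part has norm at most $C\sum_sr^{s+p}/B_{t-s}$.

*Stability.* Take $p=1$. A union bound gives, for all $t\le L$,
$$\|S_t\|\le C\sqrt{\ell B_*/B_1}+C/(gB_1)\le1.$$

*Final error.* Take $p=\frac12$ and $t=L$. By (2), $1/B_{L-s}\le2\omega(s+1)/n$. Hence
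$$v_{ij}\le\frac{C\omega}n\cdot\frac{r_{ij}}{(1-r_{ij})^2}.$$
The harmonic schedule thus matches the batch variance of every pair at once, up to the factor $C\omega$. The $Z''$ part is at most $C\omega\sqrt r/(g^2n)$, and $\omega\le g^2n$. Therefore
$$\|\Lambda_2^{1/2}\tilde S_L\Lambda_1^{-1/2}\|^2\le C\omega(V+\ell r/g^2)/n.$$

*Forgetting the start.* Apply Lemma 7 to $Y_t$ with $D=\rho^{-3/4}\Lambda_2$, and to $X_t^\top$ with $D=\rho^{1/4}\Lambda_1^{-1}$. In both cases $\|D\|\le\rho^{1/4}$. The respective weights satisfy
$$w_j\le\frac{32r_{kj}^2}{1-r_{kj}^2},\qquad w_i\le\frac5{1-r_{i,k+1}^2}.$$
They sum to at most $C(k+B_*)$, so the lemma applies with $\sigma=C/B_1$. Markov's inequality gives
$$\|\mathbf X_L\|\,\|\mathbf Y_L\|\le Cd^2\rho^{(L-1)/2}/(g\delta).$$
Since $\rho\le e^{-3g/4}$, $L\ge C\ell/g$ and $1/g\le n$, the last term in Lemma 5 is at most $r/\sqrt n\le\sqrt{V/n}$. ∎

### 4.2 Proof of Theorem 4

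Put $K=1/\lambda_k$, $\Omega=\mathrm{diag}(K\Lambda_1,I)$ and $\bar\Lambda=K\Lambda_2$. The vectors $(\lambda_k\Omega)^{-1/2}x$ have squared norm at most $K$ and second moment $\mathrm{diag}(I,\bar\Lambda)\preceq I$. Let $W_t=\mathrm{diag}(I,\bar\Lambda)+E_t$ be their sample second moment over block $t$. Each sample contributes to $E_t$ a centred term of norm at most $K/B_t$ and variance at most $K/B_t^2$.

Set $\ell_t=\log(dt/(g\delta))$ and $\xi_t^2=K\ell_t/B_t$. By (3),
$$\xi_t^2\le cg,\qquad1/B_{t-s}\le2\rho^{-s/2}/B_t,$$
where $c$ is small when $C_2$ is large. We give each estimate at time $t$ failure probability $\delta/(20t^2)$. By Lemma 1(c), $\|E_t\|\le C\xi_t\le1/4$.

Write $S=S_{t-1}$ and $E=E_t$. If $\|S\|\le1$ and $\|E\|\le C\xi_t$, then (4) exists, and a Neumann expansion gives
$$\begin{aligned}\tilde S_t&=\bar\Lambda S+(-\bar\Lambda S\ \ I)\,E\tbinom IS+\mathcal O(\xi_t^2),\\X_t&=I-(I\ \ 0)\,E\tbinom IS+\mathcal O(\xi_t^2),\\Y_t&=\bar\Lambda+(-\bar\Lambda S\ \ I)\,E\tbinom0I+\mathcal O(\xi_t^2).\end{aligned}$$
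To define the process on all outcomes, drop the remainders whenever $\|E_t\|>C\xi_t$. Drop the linear terms as well as the remainders whenever $\|S_{t-1}\|>1$. The linear terms are then sums of martingale differences, one per sample.

Unroll the first equation using $S_t=\tilde S_t\Omega_1^{-1}$. Block $t-s$ is damped by a factor at most $\rho^s$. The martingale part therefore has increments at most $CK/B_t$ and predictable variations at most
$$C\sum_s\rho^{2s}K/B_{t-s}\le CK/(gB_t).$$
The remainders sum to at most $C\xi_t^2/g$. Lemma 1(c) yields $\|\tilde S_t\|\le C\xi_t/\sqrt g\le1$ for all $t$. On this event, together with the bounds on $E_t$, nothing was dropped.

The other two equations give, for unit $v$ and conditionally on the past,
$$\mathbb E\|Y_tv\|^2\le r^2+C\xi_t^2\le\rho^{3/2},\qquad\mathbb E\|X_t^\top v\|^2\le1+C\xi_t^2\le\rho^{-1/2}.$$
Thus $\mathbb E\|\mathbf Y_t\|_F^2\le d\rho^{3t/2}$ and $\mathbb E\|\mathbf X_t\|_F^2\le d\rho^{-t/2}$. By Markov's inequality and Lemma 5,
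$$\tan^2(U,Q_t)\le C\xi_t^2/g+(dt/\delta)^C\rho^t.$$
For $t\ge t_0$, the last term is at most $\rho^{t/2}\le C\xi_t^2/g$.

Finally, let block $t$ be the last one completed after $n\ge4t_0B_0$ samples. Then $t_0\le t\le t_0+C(\log n)/g$. Also $n\le2t_0B_0+CB_t/g$, so $B_t\ge cgn$. Substituting into $\xi_t^2/g=\ell_t/(\Delta B_t)$ proves the theorem. ∎

## 5 Comparison between DBPCA and SPCA

For Gaussian data, the results combine as follows.

**One component.** By Theorems 2 and 3, the best sample complexity over both families is $N(\varepsilon)$ up to logarithms, on every spectrum. DBPCA attains it.

**Several components.** Let $k\le d/2$. By Lemma 2, DBPCA is optimal up to logarithms among all estimators whenever
$$(k+B_*)/g=\tilde{\mathcal O}(k+V/\varepsilon).\tag{5}$$
This holds for every spectrum once $\varepsilon$ is small enough. It holds for all $\varepsilon\le c$ in three standard models.

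- *Arbitrary spikes over a flat tail.* Here $V\ge dr/(2g^2)$, so $B_*/g\le2V$ and $k/g\le k+V$.
- *Power laws $\lambda_j=j^{-\alpha}$, with $\alpha>1/2$ fixed.* Here $g=\Theta(1/k)$, $V=\Omega(k^2)$ and $B_*=\mathcal O(k\log2k)$.
- *Geometric decay with a fixed ratio.* Here $1/g$ and $B_*$ are bounded.

**Separation.** Take $\lambda_j=2^{-j}$ and $4\le k\le d/3$. Then $N(\varepsilon)=\mathcal O(k+1/\varepsilon)$. Theorem 1 with $i=3$ shows that SPCA needs $\Omega(2^k)$ samples even for a small constant error. Already for $k=2$, letting $\lambda_1\to\infty$ makes the cost of SPCA diverge while $N(\varepsilon)$ stays bounded.

## 6 Conclusion

The cubic gap dependence attributed to the block power method comes from its earlier analyses. The dependence of SPCA on the leading eigenvalues belongs to the algorithm itself. This supports the preference for DBPCA that Li, Lin and Lu reported.

One case remains open. For $k\ge2$ and spectra that violate (5), we have not shown that SPCA needs $(k+B_*)/g$ samples, so we do not claim that DBPCA is at least as good there. Theorems 1 and 2 also do not cover momentum, averaging or deflation.

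## A Proof of Lemma 2

Let $\sigma_j^2=r_{kj}/(1-r_{kj})^2$, which is nonincreasing in $j$, and fix $1\le m\le d-k$. For $a\in\mathrm{span}(e_{k+1},\dots,e_{k+m})$ with $\|a\|\le100\sqrt\varepsilon\le1/10$, put $w=\sqrt{1-\|a\|^2}\,e_k+a$ and $O=I-2ww^\top$. Then
$$\mathrm{KL}\big(\mathcal N(0,OAO)\,\|\,\mathcal N(0,A)\big)=\sum_{i\ne j}w_i^2w_j^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\le\frac{2\|a\|^2}{\sigma_{k+m}^2}.$$
The principal subspace of $OAO$ is spanned by $e_1,\dots,e_{k-1}$ and $(1-2\|a\|^2)e_k+2\sqrt{1-\|a\|^2}\,a$. The sine distance between two such subspaces is at least $\|a-a'\|$.

The ball contains at least $(100/3)^m$ points separated by $3\sqrt\varepsilon$. Fano's inequality gives $\sigma_{k+m}^2\le Cn\varepsilon/m$. Summing over $m$ bounds the pairs $(k,j)$ in $V$. Tilting $e_{k+1}$ towards $e_{k-m+1},\dots,e_k$ bounds the pairs $(i,k+1)$ in the same way.

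For the second claim, rotate $A$ uniformly at random and suppose $n<\min(k,d-k)$. There are unit vectors $u\in\mathrm{span}\,U$ and $v\perp U$ that are orthogonal to all samples. The reflection exchanging them fixes the samples and sends $U$ to some $U'$ with $\sin(U,U')=1$.

The posterior is invariant under orthogonal maps that fix the samples. For a uniformly random such map $O$, the subspaces $OU$ and $OU'$ have the same law. No output is within sine distance less than $1/2$ of both, so the success probability is at most $1/2$. ∎

## B Proof of Lemma 3

Start with $T=0$. For one sample put $h=x'+T^\top x''$, $e=x''-Tx'$ and $s=\gamma/(1+\gamma h^\top x')$. Block elimination gives
$$(I+\gamma xx^\top)H(T)=H(T+seh^\top)\begin{pmatrix}I+\gamma x'h^\top&*\\0&I+se\,x''^\top\end{pmatrix}.$$
Assume inductively that $\|T\|_F\le1$. Since $\|x''\|\le\|x'\|/10$, we have $h^\top x'\ge0.9\|x'\|^2$. Thus, whatever $\gamma$ is,
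$$0\le s\le1/(0.9\|x'\|^2),\qquad s\|h\|^2\le3/2.$$
Using $Th=-e+(I+TT^\top)x''$, we get
$$\|T+seh^\top\|_F^2-\|T\|_F^2\le-\tfrac12s\|e\|^2+4s\|e\|\|x''\|\le-\tfrac14s\|e\|^2+16s\|x''\|^2.$$
Summing gives $\|T\|_F^2+\frac14\sum s\|e\|^2\le18a<1$, which closes the induction. By Cauchy–Schwarz, $\sum s\|e\|\|x''\|\le9a$. Since $D$ is the product of the factors $I+se\,x''^\top$, the claim follows. ∎

## C Proof of Lemma 4

Write $m=m(h)$, and let $L$ be the number of blocks. Since $h_0\le1$, we have $g\le1/8$.

If $W$ is standard Wishart with $B$ degrees of freedom, then $Wy=\chi^2y+\chi\|y\|z$. Here $\chi^2\sim\chi_B^2$, and $z$ is an independent standard Gaussian vector on $y^\perp$. So, up to scalars, $y_t=A^{1/2}Q_t$ evolves as
$$y_t=y_{t-1}-\alpha_t(I-A)y_{t-1}+\beta_t\|y_{t-1}\|Az_t,\qquad\alpha_t=\frac{\gamma_t\chi_t^2}{1+\gamma_t\chi_t^2},\quad\beta_t=\frac{\alpha_t}{\chi_t}.$$
We draw all the independent $\chi_t$ first, and take expectations conditionally on them. With $y=y_{t-1}$,
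$$\mathbb E[y_{t,j}^2\mid y]=(1-\alpha_t(1-\lambda_j))^2y_j^2+\beta_t^2\lambda_j^2(\|y\|^2-y_j^2).\tag{6}$$

Let $\mathcal R_t=\sum_{u>t}\beta_u^2\|y_{u-1}\|^2$ measure the noise still to come. By (6), $\mathbb E[\mathcal R_t\mid y_t]=\sum_jq_j(t)y_{t,j}^2$, where $q_j(L)=0$ and
$$q_j(t-1)=(1-\alpha_t(1-\lambda_j))^2q_j(t)+\beta_t^2\Big(1+\sum_{i\ne j}\lambda_i^2q_i(t)\Big).$$
Put $\kappa=1/32$. Let $s$ be the last time with $q_1(s)\ge\kappa$, or $s=0$ if there is none. Comparing increments gives $q_j(t)\le2q_1(t)<2\kappa$ for $t>s$. Also $\sum_{t>s+1}\beta_t^2\le q_1(s+1)<\kappa$.

**Step 1: little drift remains after time $s$.** Let $J=\{j:1-\lambda_j\le h\}$, which contains $1$. By (6), step $t$ multiplies $\mathbb E\sum_{j\in J}y_j^2$ by at least $f_t=(1-\alpha_th)^2+m\beta_t^2$. Start from $y_{s+1}=e_1$. Since $f_t-1\le m\beta_t^2$, telescoping gives
$$d\ge m\,q_1(s+1)\ge\prod_{t>s+1}f_t-1.$$

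Write $f_t=(1-a)^2+a^2/b$, with $a=\alpha_th\le1$ and $b=h^2\chi_t^2/m$. If $a\ge5b$, then $f_t\ge1+3a\ge e^a$. Otherwise $f_t\ge1/(1+b)\ge e^{a-6b}$.

With probability at least $3/4$ we have $\sum\chi_t^2\le4n$. In that case
$$\sum_{t>s}\alpha_t\le1+\frac{\log(1+d)}h+\frac{24hn}m\le\frac1{2g}.\tag{7}$$

**Step 2: $\beta_{s+1}\le16$ with probability at least $3/4$.** The event $\beta_t>16$ requires $\gamma_t\ge4$ and $\chi_t<1/16$. When $\gamma_t\ge4$, the event $\chi_t\in[\frac12,1]$ implies $\beta_t^2\ge\kappa$. The density of $\chi_t$ is proportional to $x^{B_t-1}e^{-x^2/2}$, so
$$\Pr[\beta_t>16]\le\tfrac14\Pr[\beta_t^2\ge\kappa].$$
The event $\{q_1(t)<\kappa\}$ is independent of $\chi_t$ and is necessary for $s=t-1$. Its intersections with $\{\beta_t^2\ge\kappa\}$ are disjoint over $t$. Summing over $t$ proves the claim.

From now on, fix $\chi$'s that satisfy the conclusions of both steps, and condition on $y_s$.

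**Step 3: the remaining noise has a bounded second moment.** Let $\mu=\mathbb E\mathcal R_s$. Consider the martingale
$$M_t=\sum_{s<u\le t}\beta_u^2\|y_{u-1}\|^2+\sum_jq_j(t)y_{t,j}^2,$$
which runs from $\mu$ to $\mathcal R_s$. Every Gaussian vector $\zeta$ satisfies $\mathrm{Var}\|\zeta\|^2\le4\|\mathrm{Cov}\,\zeta\|\,\mathbb E\|\zeta\|^2$. So the conditional variance of $M_t$ is at most $8\kappa\beta_t^2\|y_{t-1}\|^2M_{t-1}$. By the Cauchy–Schwarz and Doob inequalities,
$$\mathrm{Var}\,\mathcal R_s\le8\kappa\,\mathbb E[\mathcal R_s\max_tM_t]\le16\kappa\,\mathbb E\mathcal R_s^2.$$
Hence $\mathbb E\mathcal R_s^2\le2\mu^2$.

**Step 4: the second coordinate survives.** By (7), $\theta_t=\prod_{u>t}(1-\alpha_ug)$ lies in $[\frac12,1]$ for $t\ge s$. We have
$$y_{L,2}=\theta_sy_{s,2}+\sum_{t>s}\theta_t\beta_t\lambda_2\|y_{t-1}\|z_{t,2}.$$
Let $\nu^2=\mathbb Ey_{L,2}^2$. Orthogonality of the increments gives $\mathbb Ey_{t,2}^2\le4\nu^2$ for $t\ge s$, and
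$$\sum_{t>s}\beta_t^2\,\mathbb E(\|y_{t-1}\|^2-y_{t-1,2}^2)\le C\nu^2.$$
Since $\sum_{t>s}\beta_t^2\le257$, it follows that $\mu\le C\nu^2$.

The increments are conditionally Gaussian, so the Burkholder–Rosenthal inequality gives
$$\mathbb Ey_{L,2}^4\le C(y_{s,2}^4+\mathbb E\mathcal R_s^2)\le C\nu^4.$$
By Paley–Zygmund, $|y_{L,2}|\ge\nu/2$ with probability at least an absolute $c_1>0$.

On the other hand, $\mathbb Ey_{L,1}^2\le y_{s,1}^2+\mu$. If $q_1(s)\ge\kappa$, then $y_{s,1}^2\le\mu/\kappa$. Otherwise $s=0$, and the random start has $|y_{0,1}|\le2|y_{0,2}|\le4\nu$ with probability at least $1/2$. In either case Markov's inequality gives $|y_{L,1}|\le C\nu$, except with probability $c_1/2$. Therefore $\tan(U,Q_L)\ge|y_{L,2}/y_{L,1}|\ge c$ with probability at least $c$. ∎

## D Proof of Lemma 5

Up to a scalar, the run applies $\Omega^{-1/2}(\Omega W_t)\cdots(\Omega W_1)\Omega^{1/2}$ to $G$. By (4), this matrix equals $H(T)\begin{pmatrix}R&M\\0&D\end{pmatrix}$, where
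$$T=\Omega_2^{1/2}\tilde S_t\Omega_1^{-1/2},\qquad R^{-1}=\Omega_1^{-1/2}\mathbf X_t\Omega_1^{-1/2},\qquad D=\Omega_2^{1/2}\mathbf Y_t\Omega_2^{1/2}.$$
Split $G$ into its first $k$ rows $G_1$ and the remaining rows $G_2$. Then $Q_t$ spans the graph of
$$T+DG_2(G_1+R^{-1}MG_2)^{-1}R^{-1}.$$
Condition on $G_2$ and apply Lemma 1(b). Markov's inequality gives $\|G_2\|\le C\sqrt d/\delta$ with probability at least $1-\delta/2$. ∎

## E Proof of Lemma 6

**Exact formulas.** Let $a=(I+S^\top S)^{1/2}$ and $b=(I+SS^\top)^{1/2}$, so that $Sa=bS$. The matrix
$$O=\begin{pmatrix}a^{-1}&-a^{-1}S^\top\\b^{-1}S&b^{-1}\end{pmatrix}$$
is orthogonal. The block Bartlett decomposition gives
$$(B-k)O^\top WO=H(\Xi)\,\mathrm{diag}(W',W'')\,H(\Xi)^\top,\qquad\Xi=NW'^{-1/2}.$$
Here $N$ is standard Gaussian, $W'$ and $W''$ are Wishart with $B$ and $B-k$ degrees of freedom, and the three are independent.

The matrix $O^\top H(S)$ is block upper triangular with diagonal blocks $a,b^{-1}$. Put $J=(I-S^\top\Xi)^{-1}$ and $\Psi=\Xi J$, so that $J=I+S^\top\Psi$. Block elimination in $OH(\Xi)$ yields
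$$\tilde S=S+b\Psi a,\qquad X=(B-k)a^{-1}W'^{-1}Ja,\qquad Y=\frac{b(I+\Psi S^\top)W''b^{-1}}{B-k}.\tag{8}$$

**Truncation.** Let $\Pi$ project onto the range of $S$, which has dimension at most $k$. Replace $W'$ by $BI$ unless $W'\succeq BI/4$. Replace $\Pi N$ by the matrix $N_0$ obtained by clipping its singular values at $\sqrt B/4$. Clipping is projection onto a convex set, so it is 1-Lipschitz in the Frobenius norm.

By Lemma 1(a), nothing changes with probability at least $1-Ce^{-cB}$. We use (8) with the truncated matrices, which gives (a).

**Proof of (b).** Condition on $W'$. We have $\|S^\top\Xi\|\le1/2$, so $f=W'^{-1/2}J$ has norm at most $4/\sqrt B$. It depends on $N$ only through $\Pi N$, and
$$\Psi=(I-\Pi)Nf+N_0f,\qquad df=fS^\top(dN_0)f.$$
Given $\Pi N$, the first term of $\Psi$ is centred Gaussian, and its inner product with $\Theta$ has variance at most $16\|\Theta\|_F^2/B$. The second term is an $8/\sqrt B$-Lipschitz function of $\Pi N$. Gaussian concentration gives
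$$\mathbb E\big[e^{\langle\Theta,\Psi-\bar\Psi\rangle}\mid W'\big]\le e^{C\|\Theta\|_F^2/B},\qquad\bar\Psi=\mathbb E[\Psi\mid W'].\tag{9}$$

For unit vectors $u,v$, we have $u^\top\bar\Psi v=\mathbb E[u^\top\Pi Nfv]+\mathcal O(e^{-cB})$. By Gaussian integration by parts, the expectation equals
$$\mathbb E\sum_{i\le k}\partial_i(e_i^\top fv),$$
where $\partial_i$ differentiates in the direction $\Pi ue_i^\top$. Where no clipping occurs, the sum is $\langle fS^\top u,fv\rangle$, whose absolute value is at most $16/B$. Elsewhere its absolute value is at most $16k/B$, on an event of probability at most $Ce^{-cB}$.

Hence $\|\bar\Psi\|\le C/B$. Take $Z'=b(\Psi-\bar\Psi)a$ and $Z''=b\bar\Psi a$.

**Proof of (c).** Let $p,q$ be bounded vectors determined by $W'$. By (9) and the bound on $\bar\Psi$, both the conditional mean and the conditional second moment of $p^\top\Psi q$ are $\mathcal O(1/B)$.

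Put $\bar W=(B-k)W'^{-1}$, so that $\|\bar W\|\le4$. Using $J=I+S^\top\Psi$, we get
$$\mathbb E(u^\top Xv)^2\le\mathbb E(u^\top a^{-1}\bar Wav)^2+C/B.$$
Before truncation, $1/(w^\top W'^{-1}w)\sim\chi^2_{B-k+1}$ for every unit $w$. By polarization, $u^\top a^{-1}\bar Wav$ then has mean $u^\top v+\mathcal O(1/B)$ and variance $\mathcal O(1/B)$. Truncation adds at most $Ce^{-cB}$ to its second moment. This proves (c) for $X$.

For $Y$, write $u^\top Yv=p^\top W''q/(B-k)$, with $p=(I+S\Psi^\top)bu$ and $q=b^{-1}v$. Averaging over $W''$ bounds the second moment by
$$(p^\top q)^2+2\|p\|^2\|q\|^2/(B-k).$$
Here $\mathbb E\|p\|^2\le C(1+k/B)$. Also $p^\top q=u^\top v+(bu)^\top\Psi S^\top q$ has second moment at most $(u^\top v)^2+C/B$. ∎

## F Proof of Lemma 7

Let $\varphi(y)=\sum_jw_jy_j^2$. Since $\sigma\sum_jw_j\le1$ and $(w_j+1)D_j^2=w_j$,
$$\mathbb E[\varphi(P_tDy)\mid\text{past}]\le\sum_jw_jD_j^2y_j^2+\|Dy\|^2=\varphi(y).$$
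For a unit vector $v$, the first factor gives $\mathbb E\varphi(P_1v)\le1+\max_jw_j=1/(1-\|D\|^2)$. The last factor gives
$$\mathbb E[\|P_tDy\|^2\mid\text{past}]\le(1+\sigma d)\|Dy\|^2\le2d\,\varphi(y).$$
Chaining these bounds and summing over an orthonormal basis proves the lemma for $t\ge2$. For $t=1$ it follows directly from the hypothesis. ∎
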